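# Safeguarded inertia for systems of monotone inclusions with fixed-point constraint: strong convergence, and near-optimal acceleration in the convex case

Claude

*Autonomous unpublished manuscript*

## Abstract

Inertial viscosity methods commonly limit their momentum by the rule $\theta_n\le\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, where $\epsilon_n=o(\alpha_n)$ and the viscosity weights $\alpha_n$ are not summable. We show that a standard method of this type cannot accelerate under these conditions, but that the rule itself can when $\theta=1$.

We construct a method, independent of the operator norm, for consistent systems of split monotone inclusions whose constraint is the fixed-point set of a Lipschitz quasipseudocontraction $S$, with $I-S$ demiclosed at zero. It converges strongly to the viscosity solution for every contraction. If the inclusions are convex minimization problems near the limit and the fixed-point constraint is inactive there, the same iterates have objective error $o(\omega_n^3/n^2)$, where $\omega_n\to\infty$ may be chosen to grow arbitrarily slowly. The method uses no function values and is not told whether this structure is present.

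For the algorithm of Alakoya, Uzor, Mewomo and Yao with regularly changing weights, we also prove that $\epsilon_n=o(\sqrt{\alpha_n})$ suffices when $\theta\le1$. This order is sharp at $\theta=1$, whereas $\epsilon_n=o(\alpha_n)$ is sharp for every $\theta>1$.

**MSC:** 47J25; 65K15; 65J15; 90C25

**Keywords:** System of monotone variational inclusion problems; Fixed-point problem; Safeguarded inertia; Nesterov acceleration; Quasipseudocontractions

## 1 Introduction

A split inverse problem couples two problems, posed in real Hilbert spaces $H_1$ and $H_2$, through a bounded linear operator $A:H_1\to H_2$. Examples are the split feasibility problem of Censor and Elfving [8] and the split monotone variational inclusion problem of Moudafi [16]. Chang et al. [10] passed to systems of inclusions, and Alakoya et al. [1] added a fixed-point constraint. The resulting problem is to find $x\in F(S)$ such that

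$$0\in h_i(x)+B_i(x)\quad(i=1,\dots,m),\qquad 0\in g_j(Ax)+D_j(Ax)\quad(j=1,\dots,k). \tag{1.1}$$

Here $h_i,g_j$ are $\phi$-inverse strongly monotone, $B_i,D_j$ are maximal monotone, and $S$ is a Lipschitz quasipseudocontraction with fixed-point set $F(S)$. We write $\Omega$ for the solution set.

The inertial methods of Yao et al. [21] and Chang et al. [10] impose summability conditions on the inertial term. Alakoya et al. replaced them by the safeguard

$$0\le\theta_n\le\hat\theta_n:=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}, \tag{1.2}$$

with $\epsilon_n>0$ and $\hat\theta_n=\theta$ if $x_n=x_{n-1}$. On-line rules of this kind go back to Alvarez and Attouch [2]; see also [12, 14]. The method of [1] is

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=U\big(w_n+\gamma_nA^*(T-I)Aw_n\big),\\ x_{n+1}=\alpha_nf(w_n)+\delta_nu_n+\xi_n\big(\beta_nw_n+(1-\beta_n)Vu_n\big).\end{cases} \tag{1.3}$$

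The mappings $U$ and $T$ are the compositions of the $J_\lambda^{B_i}(I-\lambda h_i)$ and of the $J_\lambda^{D_j}(I-\lambda g_j)$, respectively, with $\lambda\in(0,2\phi)$. The mapping $V$ is defined in (2.1) below, and $f$ is a contraction, as in the viscosity method [15]. The step size is

$$\gamma_n=\tau_n\frac{\|(T-I)Aw_n\|^2}{\|A^*(T-I)Aw_n\|^2},$$

or zero if the numerator vanishes. The sequences $\beta_n,\delta_n,\xi_n,\tau_n$ lie in a compact subinterval of $(0,1)$, and $\alpha_n+\delta_n+\xi_n=1$. Strong convergence is obtained in [1] for every $\theta>0$ under the conditions

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty, \tag{1.4}$$

$$\epsilon_n/\alpha_n\to0. \tag{1.5}$$

**Remark 1.1** The purpose of inertia is acceleration. However, (1.5) makes the inertial term negligible in comparison with the viscosity term, and the iteration counts in [1, Table 1] are the same for all tested values $\theta\in[1.5,9]$. In Example 6.1 we show that (1.4) and (1.5) exclude every rate $O(n^{-1-\delta})$, $\delta>0$, already for smooth convex minimization on the real line.

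Unrestricted momentum gives the rate $O(n^{-2})$ in convex minimization [7, 18], which is the best worst-case order for first-order methods [17]. It is, however, unstable for monotone inclusions. For the firmly nonexpansive mapping $x\mapsto\frac{1+i}2x$ on $\mathbb C$, the iteration with $\theta_n=1$ has a characteristic root $\frac12+i(\frac12+\frac1{\sqrt2})$ of modulus greater than one.

This leads to the following question.

> *Can the safeguard (1.2) keep a method strongly convergent on the whole class (1.1) and still let it accelerate on the convex problems in that class? How large may $\epsilon_n$ be?*

We answer it as follows, under the assumptions of Sect. 3.

- Our method uses $\theta_n=\hat\theta_n$ with $\theta=1$ and $\epsilon_n=\omega_n/n$, where $\omega_n\to\infty$ as slowly as desired. It converges strongly for every problem (1.1) (Theorem 4.3).
- If the inclusions are convex minimization problems near the limit, and the limit is interior to $F(S)$, then the objective error is $o(\omega_n^3/n^2)$. For globally convex problems with $S=I$, there is also a uniform bound $C\omega_n^3/n^2$ (Theorem 4.5).
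- Suppose that $\alpha_n^{-1/2}$ has bounded increments. For (1.3) with $\theta\le1$, condition (1.5) can then be replaced by $\epsilon_n^2/\alpha_n\to0$ (Theorem 5.2). This is sharp for $\theta=1$, while (1.5) is sharp for $\theta>1$ (Examples 6.2 and 6.3).

The closest earlier work combines Nesterov's momentum with Tikhonov regularization; see Attouch et al. [4], Attouch and László [5], and Shehu [20], who treats the critical weight $c/n^2$ with a fixed anchor. Those results concern convex minimization and use a prescribed friction. We do not improve the order $n^{-2}$ in that setting. What is new, to our knowledge, is that the safeguard alone produces acceleration, in a method that remains convergent when there is no objective function at all.

Speed limits and velocity-dependent damping in optimization appear in [3, 13]. We also use the product-space device of [19], the idea from [2] of following the increments of the squared distance, and the familiar technique of adding a cross term to the energy.

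Section 2 collects preliminary facts. The method is stated in Sect. 3 and analyzed in Sect. 4. Section 5 contains applications, Sect. 6 gives examples on the role of the parameters, and Sect. 7 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $t^+=\max\{t,0\}$, and $J_\lambda^B=(I+\lambda B)^{-1}$. A mapping $h$ is *$\phi$-inverse strongly monotone* if $\langle hx-hy,x-y\rangle\ge\phi\|hx-hy\|^2$ for all $x,y$. A mapping $S$ with $F(S)\ne\emptyset$ is *quasipseudocontractive* if

$$\|Sx-p\|^2\le\|x-p\|^2+\|x-Sx\|^2\qquad\text{for all }x\text{ and all }p\in F(S).$$

We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Lemma 2.1** ([6]) *Let $h$ be $\phi$-inverse strongly monotone and let $B$ be maximal monotone.*

(i) *The mapping $h$ is $1/\phi$-Lipschitz and $h+B$ is maximal monotone. The zero set of $h+B$ is closed and convex. If $x_n\rightharpoonup x$, $y_n\to y$ and $y_n\in(h+B)x_n$, then $y\in(h+B)x$.*

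(ii) *For $\lambda\in(0,2\phi)$, the mapping $J_\lambda^B(I-\lambda h)$ is averaged, and its fixed points are the zeros of $h+B$.*

(iii) *A finite composition of averaged mappings is averaged. If the factors have a common fixed point, then the fixed points of the composition are exactly the common ones.*

(iv) *If $U$ is averaged, then $I-U$ is demiclosed at zero, and there is $c>0$ with $\|Ux-p\|^2\le\|x-p\|^2-c\|x-Ux\|^2$ for all $x$ and all $p\in F(U)$.*

(v) *The fixed-point set of a quasinonexpansive mapping is closed and convex.*

The next estimate is essentially due to Ishikawa [11]; see also [9].

**Lemma 2.2** *Let $S$ be an $L$-Lipschitz quasipseudocontraction, let $0<\eta<\mu<1/(1+\sqrt{1+L^2})$, and put*

$$V=(1-\eta)I+\eta S\big((1-\mu)I+\mu S\big). \tag{2.1}$$

*With $\nu_0=\eta\mu(1-2\mu-L^2\mu^2)>0$, we have, for all $x$ and all $p\in F(S)$,*

$$\|Vx-p\|^2\le\|x-p\|^2-\nu_0\|x-Sx\|^2,\qquad\|Vx-x\|\le\|x-Sx\|.$$

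*In particular, $F(S)=F(V)$ is closed and convex.*

*Proof* Put $z=(1-\mu)x+\mu Sx$. The identity for the squared norm of a convex combination gives

$$\|z-p\|^2\le\|x-p\|^2+\mu^2\|x-Sx\|^2,$$

$$\|z-Sz\|^2\le(1-\mu)\|x-Sz\|^2+\big(L^2\mu^3-\mu(1-\mu)\big)\|x-Sx\|^2.$$

The sum of the right-hand sides bounds $\|Sz-p\|^2$. Using the identity once more, we obtain

$$\|Vx-p\|^2\le\|x-p\|^2-\eta(\mu-\eta)\|x-Sz\|^2-\nu_0\|x-Sx\|^2.$$

Finally, $\|Vx-x\|\le\eta(1+L\mu)\|x-Sx\|$ and $\eta(1+L\mu)\le1$. □

## 3 Proposed method

We make the following assumptions throughout.

1. The mappings $h_i,g_j$ are $\phi$-inverse strongly monotone, $B_i,D_j$ are maximal monotone, and $A$ is bounded and linear.
2. The mapping $S:H_1\to H_1$ is a Lipschitz quasipseudocontraction, $I-S$ is demiclosed at zero, and $V$ is as in Lemma 2.2.
3. The mapping $f:H_1\to H_1$ is a contraction with constant $\rho\in[0,1)$.
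4. The set $\Omega$ is nonempty.

Since $\Omega$ is closed and convex, there is a unique point $p=P_\Omega f(p)$. It satisfies

$$\langle p-f(p),x-p\rangle\ge0\qquad(x\in\Omega). \tag{3.1}$$

For $i\le m$, put $Y_i=H_1$ and $A_i=I$. For $i=m+j$, put $Y_i=H_2$, $A_i=A$, $h_i=g_j$ and $B_i=D_j$. Elements of $\mathcal H=H_1\times Y_1\times\dots\times Y_{m+k}$ are written $\mathbf x=(x,(y_i))$. Define

$$E\mathbf x=(y_i-A_ix)_i,\qquad\mathbf h\mathbf x=(0,(h_iy_i)),\qquad\mathbf B\mathbf x=\{0\}\times\prod_iB_iy_i,\qquad\mathbf p=(p,(A_ip)).$$

Then $E\mathbf p=0$ and $0\in(\mathbf h+\mathbf B)\mathbf p$.

The parameters are determined by one sequence, subject to the following condition.

**(C)** The sequence $\omega_n\ge1$ is nondecreasing and tends to infinity, and $\omega_n^3/n$ is nonincreasing.

We set

$$\epsilon_n=\omega_n/n,\qquad\sigma_n=\omega_n^3/n^2.$$

**Algorithm 3.1**

**Step 0.** Choose $\mathbf x_0,\mathbf x_1\in\mathcal H$ and $\gamma_0\in(0,\phi/2]$. Set $n=1$.

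**Step 1.** Put $\mathbf v_n=\mathbf x_n-\mathbf x_{n-1}$ and

$$\theta_n=\min\{1,\epsilon_n/\|\mathbf v_n\|\},\qquad\alpha_n=\sigma_n+\frac{1-\theta_n}{n},$$

with $\theta_n=1$ if $\mathbf v_n=0$.

**Step 2.** With $x_n$ the first component of $\mathbf x_n$, compute

$$\mathbf w_n=\mathbf x_n+\theta_n\mathbf v_n+\mathbf g_n,\qquad\mathbf g_n=\alpha_n\big(f(x_n)-x_n,0\big).$$

**Step 3.** Compute

$$\mathbf u_n=J_{\gamma_n}^{\mathbf B}\big(\mathbf w_n-\gamma_n\mathbf h\mathbf w_n-\gamma_nE^*E\mathbf w_n\big),$$

where $\gamma_n$ is the first number among $\gamma_{n-1},\gamma_{n-1}/2,\dots$ for which

$$2\gamma_n\|E(\mathbf u_n-\mathbf w_n)\|^2\le\|\mathbf u_n-\mathbf w_n\|^2. \tag{3.2}$$

**Step 4.** Obtain $\mathbf x_{n+1}$ from $\mathbf u_n$ by replacing its first component $u_n$ with $Vu_n$. Increase $n$ by one and go to Step 1.

**Remark 3.2**

- The resolvent in Step 3 splits into the individual resolvents of the $B_i$. Neither $\|A\|$ nor $\rho$ is needed.
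- Inequality (3.2) holds whenever $2\gamma_n\|E\|^2\le1$. Hence $\gamma_n\ge\gamma_*:=\min\{\gamma_0,1/(4\|E\|^2)\}$, and only finitely many halvings occur in the whole run.
- The only friction is the one imposed by the safeguard. Whenever the safeguard removes momentum, the viscosity weight is increased in proportion.

**Remark 3.3** Condition (C) implies that $\epsilon_n$ and $\sigma_n$ decrease to zero, and that

$$\frac{\epsilon_n^2}{\sigma_n}\to0,\quad\frac{\sigma_n}{\epsilon_n}\to0,\quad\frac{\epsilon_n}{\epsilon_{n+1}}\le1+\frac1n,\quad\frac{\sigma_n}{\sigma_{n+1}}\le\Big(1+\frac1n\Big)^2,\quad0\le\sigma_{n+1}^{-1/2}-\sigma_n^{-1/2}\le1.$$

One admissible choice is $\omega_n^3=1+\log n$. More generally, given any $c_n\ge1$ with $c_n\to\infty$, the choice $\omega_n^3=\min_jc_j\max\{1,n/j\}$ satisfies (C) and $\omega_n^3\le c_n$.

## 4 Convergence analysis

The usual analysis treats $\theta_n(x_n-x_{n-1})$ as an error of size $\epsilon_n$, which is the source of (1.5). Our first lemma instead estimates how far the iterates can coast against the viscosity term. The resulting gain in squared distance is of order $\epsilon_n^2/\sigma_n$.

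**Lemma 4.1** *Let $p,e$ and $x_n$ belong to a real Hilbert space. Put $v_n=x_n-x_{n-1}$ and $d_n=\|x_n-p\|$. Let $r_n\ge0$, $\theta_n\in[0,1]$ and $\theta_n\|v_n\|\le\epsilon_n$, and suppose the following.*

(a) *We have $\sigma_n>0$, the sequence $b_n\ge0$ is nonincreasing, and*

$$\max\{\sigma_n,(1-\theta_n)b_n\}\le\alpha_n\to0,\qquad\frac{(\epsilon_n+b_n)^2}{\sigma_n}\to0,\qquad|\sigma_{n+1}^{-1/2}-\sigma_n^{-1/2}|\le\Lambda.$$

(b) *There are $\nu,\chi,C>0$ and $0\le t_n\to0$ such that, for large $n$,*

$$d_{n+1}^2\le\|x_n+\theta_nv_n-p\|^2-\nu r_n^2-2\alpha_n\big(\chi d_n^2+\langle e,x_n-p\rangle\big)+t_n\alpha_n(1+d_n^2), \tag{4.1}$$

$$\|v_{n+1}\|\le C\big(r_n+\epsilon_n+\alpha_n(1+d_n)\big). \tag{4.2}$$

(c) *If $x_{n_j}\rightharpoonup x$ and $r_{n_j}\to0$, then $\langle e,x-p\rangle\ge0$.*

*Then $\{x_n\}$ is bounded. If $\sum(\alpha_n+b_n)=\infty$, then $x_n\to p$.*

*Proof* Fix $R_0>0$ and $K\ge2$. Below, the meaning of "large $n$" and the terms $o(1)$ may depend on $R_0$ and $K$, but not on the radius $R\ge R_0$.

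*Step 1: a restoring force.* For large $n$ with $d_n\ge R_0$, we have

$$-\alpha_n\langle e,x_n-p\rangle\le\tfrac\chi4\alpha_nd_n^2+\tfrac\nu4r_n^2. \tag{4.3}$$

This is clear if $d_n\ge4\|e\|/\chi$. If (4.3) failed along a subsequence, that subsequence would therefore be bounded, with $r_n\to0$ and $\langle e,x_n-p\rangle\le-\chi R_0^2/4$. A weak cluster point would contradict (c).

Put

$$z_n=\theta_n\langle x_n-p,v_n\rangle,\qquad c=\min\{\chi/4,\nu/8\},\qquad a_n=c(\alpha_nd_n^2+r_n^2).$$

Since $\epsilon_n^2=o(\alpha_n)$, inequalities (4.1) and (4.3) give

$$\tfrac12d_{n+1}^2-\tfrac12d_n^2\le z_n-2a_n\qquad(n\text{ large},\ d_n\ge R_0). \tag{4.4}$$

*Step 2: a Lyapunov function on an annulus.* For $R\ge R_0$, put

$$\kappa=cR^2,\qquad\psi_n=(z_n+\kappa\theta_nb_n)^+,\qquad\mathcal V_n=\tfrac12d_n^2+\frac{8\psi_n^2}{\kappa\sigma_n}.$$

If $d_n\le KR$, then $\psi_n\le KR\epsilon_n+\kappa b_n$, and so

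$$\psi_n=o(1)\,\kappa\sqrt{\sigma_n},\qquad\mathcal V_n-\tfrac12d_n^2=o(1)R^2. \tag{4.5}$$

We claim that

$$\mathcal V_{n+1}\le\mathcal V_n-\tfrac14a_n-\kappa b_n\qquad(n\text{ large},\ R\le d_n\le KR). \tag{4.6}$$

For such $n$, both $\kappa\sigma_n$ and $\kappa(1-\theta_n)b_n$ are at most $a_n$. Hence (4.4) yields

$$\tfrac12d_{n+1}^2-\tfrac12d_n^2+\kappa b_n\le\psi_n-a_n. \tag{4.7}$$

Combine this with $b_{n+1}\le b_n$ and the identity

$$\langle x_{n+1}-p,v_{n+1}\rangle=\tfrac12d_{n+1}^2-\tfrac12d_n^2+\tfrac12\|v_{n+1}\|^2. \tag{4.8}$$

We obtain

$$\psi_{n+1}\le(\psi_n-a_n)^++\zeta_n,\qquad\zeta_n=\tfrac12\epsilon_{n+1}\|v_{n+1}\|.$$

By (4.2), $\|v_{n+1}\|^2\le C'a_n$ with $C'$ independent of $R$. By (a), $\sigma_{n+1}/\sigma_n\to1$ and $|\sigma_{n+1}^{-1}-\sigma_n^{-1}|\le3\Lambda\sigma_n^{-1/2}$ for large $n$. Thus $\zeta_n^2=o(1)\sigma_na_n$. Since $\sigma_n\le a_n/(cR_0^2)$, also $\zeta_n=o(1)a_n$.

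Suppose first that $\psi_n\ge a_n/2$. Then $\psi_{n+1}\le\psi_n-a_n/4$, so $\psi_{n+1}^2\le\psi_n^2-\psi_na_n/4$. Using (4.5), we get

$$\frac{8\psi_{n+1}^2}{\kappa\sigma_{n+1}}-\frac{8\psi_n^2}{\kappa\sigma_n}\le-\frac{2\psi_na_n}{\kappa\sigma_n}+\frac{24\Lambda\psi_n^2}{\kappa\sqrt{\sigma_n}}\le-2\psi_n+o(1)\psi_n\le-\psi_n.$$

Adding (4.7) proves (4.6).

Suppose next that $\psi_n<a_n/2$. Then the right-hand side of (4.7) is at most $-a_n/2$. Moreover $\psi_{n+1}\le\zeta_n$, so $8\psi_{n+1}^2/(\kappa\sigma_{n+1})=o(1)a_n$. Again (4.6) follows.

*Step 3: trapping.* Take $K=2$. If $d_n\le R$, then (4.1) gives $d_{n+1}^2\le(1+o(1))R^2$. By (4.5), $\mathcal V_{n+1}\le R^2$ for large $n$. If instead $d_n>R$ and $\mathcal V_n\le R^2$, then $d_n\le2R$, and (4.6) gives $\mathcal V_{n+1}\le R^2$. By induction, there is $n_0=n_0(R_0)$ such that

$$n\ge n_0,\quad R\ge R_0,\quad d_n\le R\qquad\Longrightarrow\qquad d_j\le\sqrt2R\ \text{ for all }j\ge n. \tag{4.29}$$

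The choice $R=\max\{R_0,d_{n_0}\}$ proves boundedness.

If $\liminf d_n=0$, this implication with $R=R_0$ arbitrarily small gives $d_n\to0$. Otherwise, we can choose $R=R_0$ and $K$ so that $R\le d_n\le KR$ for all large $n$. Summing (4.6) then gives $\sum(\alpha_n+b_n)<\infty$. □

For Algorithm 3.1, we put $d_n=\|\mathbf x_n-\mathbf p\|$ and define the residual

$$r_n=\|\mathbf u_n-\mathbf w_n\|+\|E\mathbf w_n\|+\|u_n-Su_n\|.$$

**Lemma 4.2** *There is $\nu_1>0$ such that, for all $n$,*

$$\|\mathbf x_{n+1}-\mathbf p\|^2\le\|\mathbf w_n-\mathbf p\|^2-\nu_1r_n^2,\qquad\|\mathbf x_{n+1}-\mathbf w_n\|\le r_n.$$

*Moreover, $\|\mathbf u_n-\mathbf p\|\le\|\mathbf w_n-\mathbf p\|$.*

*Proof* We omit the index $n$. By Step 3,

$$\gamma^{-1}(\mathbf w-\mathbf u)-\mathbf h\mathbf w-E^*E\mathbf w\in\mathbf B\mathbf u. \tag{4.9}$$

Since $-\mathbf h\mathbf p\in\mathbf B\mathbf p$ and $E\mathbf p=0$, monotonicity gives

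$$\gamma^{-1}\langle\mathbf w-\mathbf u,\mathbf u-\mathbf p\rangle\ge\langle\mathbf h\mathbf w-\mathbf h\mathbf p,\mathbf u-\mathbf p\rangle+\langle E\mathbf w,E\mathbf u\rangle.$$

By inverse strong monotonicity, the first term on the right is at least $-\|\mathbf u-\mathbf w\|^2/(4\phi)$. The second is at least $\frac12\|E\mathbf w\|^2-\frac12\|E(\mathbf u-\mathbf w)\|^2$. From $\gamma\le\phi/2$ and (3.2), we conclude that

$$\|\mathbf u-\mathbf p\|^2\le\|\mathbf w-\mathbf p\|^2-\tfrac14\|\mathbf u-\mathbf w\|^2-\gamma_*\|E\mathbf w\|^2.$$

Now apply Lemma 2.2 to the first component. □

**Theorem 4.3** *Under the assumptions of Sect. 3 and condition* (C), *Algorithm 3.1 satisfies $\mathbf x_n\to\mathbf p$. In particular, $x_n$ converges strongly to $p=P_\Omega f(p)$. Moreover,*

$$\min_{N\le n\le2N}r_n=o\big(\sqrt{\omega_N/N}\big).$$

*Proof* We apply Lemma 4.1 in $\mathcal H$, with $b_n=1/n$ and $e=(p-f(p),0)$. Condition (a) follows from Remark 3.3.

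For (b), note that $\|\mathbf g_n\|\le\alpha_n(\|e\|+2d_n)$. Together with Lemma 4.2, this gives (4.2). Since $f$ is a contraction,

$$\langle\mathbf g_n,\mathbf x_n-\mathbf p\rangle\le-\alpha_n\big((1-\rho)\|x_n-p\|^2+\langle e,\mathbf x_n-\mathbf p\rangle\big).$$

With $C_0=1+2\sum_i\|A_i\|^2$, we have $d_n^2\le C_0\|x_n-p\|^2+2\|E\mathbf x_n\|^2$. Putting $\chi=(1-\rho)/C_0$, we therefore have

$$(1-\rho)\|x_n-p\|^2\ge\chi d_n^2-2\|E\mathbf x_n\|^2,\qquad\|E\mathbf x_n\|\le r_n+\|E\|(\epsilon_n+\|\mathbf g_n\|).$$

Expand $\|\mathbf w_n-\mathbf p\|^2$ in Lemma 4.2 and insert these estimates. Once $8\alpha_n\le\nu_1/2$, we obtain (4.1) with $\nu=\nu_1/2$ and $t_n=O(\epsilon_n+\alpha_n)$.

For (c), let $\mathbf x_{n_j}\rightharpoonup\mathbf x=(x,(y_i))$ and $r_{n_j}\to0$. Then $\mathbf w_{n_j}$ and $\mathbf u_{n_j}$ also converge weakly to $\mathbf x$. Hence $E\mathbf x=0$, and $x\in F(S)$ by demiclosedness. By (4.9), the vectors

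$$\gamma_n^{-1}(\mathbf w_n-\mathbf u_n)+\mathbf h\mathbf u_n-\mathbf h\mathbf w_n-E^*E\mathbf w_n\in(\mathbf h+\mathbf B)\mathbf u_n$$

tend to zero along the subsequence. Lemma 2.1(i) gives $0\in(\mathbf h+\mathbf B)\mathbf x$. Thus $x\in\Omega$, and (c) follows from (3.1).

Since $\sum b_n=\infty$, Lemma 4.1 gives $d_n\to0$. Now (4.1) implies

$$\nu r_n^2\le d_n^2-d_{n+1}^2+o(\epsilon_n+\alpha_n).$$

We have $\epsilon_n+\alpha_n=O(\omega_N/N)$ for $n\ge N$. Summing over $N\le n\le2N$ proves the last assertion. □

We turn to acceleration. It requires the following structure, which the algorithm does not use.

**(P)** The point $p$ is interior to $F(S)$. For each $i$, there are an open ball $O_i$ about $A_ip$, a differentiable convex function $F_i$ on $O_i$, and a proper lower semicontinuous convex function $M_i$ on $Y_i$, such that $h_i=\nabla F_i$ and $B_i=\partial M_i$ on $O_i$.

We say that (P) holds *globally* if $S=I$ and $O_i=Y_i$ for all $i$. Under (P), the point $A_ip$ minimizes $F_i+M_i$ on $O_i$. The objective error is

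$$\Phi(\mathbf x)=\sum_i\big[(F_i+M_i)(y_i)-(F_i+M_i)(A_ip)\big]+\tfrac12\sum_i\|y_i-A_ix\|^2\ge0.$$

**Lemma 4.4** *Suppose that* (P) *holds. For large $n$ and $\mathbf q\in\{\mathbf x_n,\mathbf p\}$,*

$$\gamma_n\big(\Phi(\mathbf x_{n+1})-\Phi(\mathbf q)\big)\le\tfrac12\|\mathbf w_n-\mathbf q\|^2-\tfrac12\|\mathbf x_{n+1}-\mathbf q\|^2. \tag{4.10}$$

*If* (P) *holds globally, this is true for all $n\ge1$.*

*Proof* This is the forward–backward inequality of [7]. By Theorem 4.3 and Lemma 4.2, the points $\mathbf x_n,\mathbf w_n,\mathbf u_n$ tend to $\mathbf p$. For large $n$, their components therefore lie in the balls $O_i$, and $\mathbf x_{n+1}=\mathbf u_n$.

Put $G(\mathbf x)=\sum_iF_i(y_i)+\frac12\|E\mathbf x\|^2$. By $\gamma_n\le\phi/2$, (3.2) and convexity,

$$G(\mathbf u_n)\le G(\mathbf w_n)+\langle\nabla G(\mathbf w_n),\mathbf u_n-\mathbf w_n\rangle+\frac{\|\mathbf u_n-\mathbf w_n\|^2}{2\gamma_n}\le G(\mathbf q)+\langle\nabla G(\mathbf w_n),\mathbf u_n-\mathbf q\rangle+\frac{\|\mathbf u_n-\mathbf w_n\|^2}{2\gamma_n}.$$

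Adding the subgradient inequality for $\sum_iM_i$ supplied by (4.9) gives (4.10). □

**Theorem 4.5** *In addition to the hypotheses of Theorem 4.3, suppose that* (P) *holds. Then*

$$\Phi(\mathbf x_n)=o\big(\omega_n^3/n^2\big).$$

*If* (P) *holds globally, then also $\Phi(\mathbf x_n)\le C\omega_n^3/n^2$ for all $n\ge2$. The constant $C$ depends only on $\{\omega_n\},\gamma_0,\rho,m,k$ and upper bounds for $\|A\|$, $\|\mathbf x_1-\mathbf p\|$ and $\|p-f(p)\|$.*

*Proof* Choose $R,\Gamma>0$ such that $d_n\le R$ and $\|f(x_n)-x_n\|\le\Gamma$ for large $n$. Put

$$\mathbf s_n=\theta_n\mathbf v_n,\qquad\ell_n=\|\mathbf v_n-\mathbf s_n\|,\qquad z_n=\langle\mathbf x_n-\mathbf p,\mathbf s_n\rangle.$$

Define the energy, and the energy removed by the safeguard, by

$$W_n=\gamma_{n-1}\Phi(\mathbf x_n)+\tfrac12\|\mathbf s_n\|^2,\qquad\Delta_n=\tfrac12\|\mathbf v_n\|^2-\tfrac12\|\mathbf s_n\|^2=\epsilon_n\ell_n+\tfrac12\ell_n^2.$$

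The last equality holds because $\|\mathbf s_n\|=\epsilon_n$ whenever $\ell_n>0$. All estimates below are for large $n$.

Inequality (4.10) with $\mathbf q=\mathbf x_n$, together with $\gamma_n\le\gamma_{n-1}$, gives

$$W_{n+1}+\Delta_{n+1}\le W_n+\epsilon_n\|\mathbf g_n\|+\tfrac12\|\mathbf g_n\|^2. \tag{4.11}$$

With $\mathbf q=\mathbf p$, it gives

$$\gamma_n\Phi(\mathbf x_{n+1})+\tfrac12d_{n+1}^2-\tfrac12d_n^2\le z_n+R\|\mathbf g_n\|+\epsilon_n^2+\|\mathbf g_n\|^2.$$

By (4.8),

$$z_{n+1}\le\tfrac12d_{n+1}^2-\tfrac12d_n^2+\tfrac12\|\mathbf s_{n+1}\|^2+\Delta_{n+1}+R\ell_{n+1}.$$

Therefore

$$z_{n+1}+W_{n+1}\le z_n+R\|\mathbf g_n\|+\|\mathbf g_n\|^2+2\epsilon_n^2+\Delta_{n+1}+R\ell_{n+1}. \tag{4.12}$$

Let $\kappa_n=\epsilon_{n+1}/(4R)$. Then $\kappa_n\le1/4$ and $n\kappa_n\to\infty$. This choice ensures that

$$\kappa_n(\Delta_{n+1}+R\ell_{n+1})\le\tfrac12\Delta_{n+1}.$$

Adding $\kappa_n$ times (4.12) to (4.11), we obtain

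$$(1+\kappa_n)W_{n+1}+\kappa_nz_{n+1}+\tfrac12\Delta_{n+1}\le W_n+\kappa_nz_n+\tfrac54\epsilon_n\|\mathbf g_n\|+\|\mathbf g_n\|^2+2\kappa_n\epsilon_n^2. \tag{4.13}$$

Next we bound the viscosity terms. Since $1-\theta_n\le\ell_n/\epsilon_n$, we have $\|\mathbf g_n\|\le\Gamma(\sigma_n+\ell_n/\omega_n)$. As $\omega_n\to\infty$ and $\sigma_n/\epsilon_n\to0$, it follows that

$$\tfrac54\epsilon_n\|\mathbf g_n\|+\|\mathbf g_n\|^2\le2\Gamma\epsilon_n\sigma_n+\tfrac14\Delta_n.$$

Also, $|z_n|\le R\epsilon_n$. Hence

$$|\kappa_{n-1}z_n|\le\tfrac14\epsilon_n^2,\qquad|(\kappa_n-\kappa_{n-1})z_n|\le\frac{\epsilon_n^2}{4n}\le\kappa_n\epsilon_n^2.$$

Put $\mathcal L_n=W_n+\kappa_{n-1}z_n+\frac14\Delta_n$. Then (4.13) yields

$$\mathcal L_{n+1}+\kappa_nW_{n+1}+\tfrac14\Delta_{n+1}\le\mathcal L_n+2\Gamma\epsilon_n\sigma_n+3\kappa_n\epsilon_n^2.$$

Moreover, $\kappa_n\mathcal L_{n+1}\le\kappa_nW_{n+1}+\frac14\Delta_{n+1}+\kappa_n\epsilon_n^2$. Using $\epsilon_n\le8R\kappa_n$ and $4\epsilon_n^2\le\Gamma R\sigma_n$, we arrive at

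$$(1+\kappa_n)\mathcal L_{n+1}\le\mathcal L_n+17\Gamma R\,\kappa_n\sigma_n.$$

Since $n\kappa_n\to\infty$, Remark 3.3 gives $\sigma_n/\sigma_{n+1}\le1+\kappa_n/2$. Thus $\pi_n=\mathcal L_n^+/\sigma_n$ satisfies

$$\pi_{n+1}-40\Gamma R\le\frac{1+\kappa_n/2}{1+\kappa_n}\,(\pi_n-40\Gamma R). \tag{4.14}$$

Because $\sum\kappa_n=\infty$, we get $\limsup\pi_n\le40\Gamma R$. Now $\gamma_*\Phi(\mathbf x_n)\le\mathcal L_n+\epsilon_n^2/4$, and therefore

$$\limsup_{n\to\infty}\frac{\gamma_*\Phi(\mathbf x_n)}{\sigma_n}\le40\Gamma R.$$

By Theorem 4.3, $R$ may be taken arbitrarily small while $\Gamma$ stays fixed. This proves the first assertion.

Suppose that (P) holds globally. In the proof of Lemma 4.1, take $R_0\ge\max\{1,4\|e\|/\chi\}$. Then (4.3) holds without condition (c). Hence the index $n_0$ in the trapping implication depends only on the data listed in the theorem. Up to that index we have

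$$d_{n+1}\le d_n+\epsilon_n+\alpha_n(\|e\|+2d_n).$$

So $R$ and $\Gamma$ can be chosen in terms of these data and valid for all $n\ge1$. The index $n_1$ from which (4.14) holds then depends only on the same data. For $n\le n_1$, the bound $\gamma_n\Phi(\mathbf x_{n+1})\le\frac12\|\mathbf w_n-\mathbf p\|^2$ controls both $\Phi(\mathbf x_{n+1})$ and $\pi_{n_1}$. For $n\ge n_1$, (4.14) gives $\pi_n\le\max\{\pi_{n_1},40\Gamma R\}$. □

**Remark 4.6** The term $(1-\theta_n)/n$ in $\alpha_n$ is used to identify the limit. Suppose that it is omitted and that (P) holds globally. Lemma 4.1 with $b_n=0$ still gives boundedness, and the proof above still gives $\Phi(\mathbf x_n)\le C\omega_n^3/n^2$. Thus the plain rule $\theta_n=\hat\theta_n$ with $\theta=1$ and prescribed weights already accelerates.

## 5 Applications

### 5.1 Systems of convex minimization and feasibility problems

Take $S=I$, $h_i=\nabla F_i$ and $B_i=\partial M_i$. Then (1.1) asks for a point $x$ such that $A_ix$ minimizes $F_i+M_i$ for every $i$, as in [1, Sect. 5.2] without the fixed-point constraint. Theorem 4.5 bounds all objective gaps and all squared coupling errors by $C\omega_n^3/n^2$. For indicator functions, we obtain the following result.

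**Corollary 5.1** *Let $C_i\subset H_1$ and $Q_j\subset H_2$ be closed convex sets, and let $S$ and $f$ be as in Sect. 3. Suppose that*

$$\Omega=F(S)\cap\bigcap_{i=1}^mC_i\cap\bigcap_{j=1}^kA^{-1}Q_j\ne\emptyset.$$

*Apply Algorithm 3.1 under* (C), *with $h_i=0$ and with the metric projections as resolvents. Then $x_n\to p=P_\Omega f(p)$. If $p$ is interior to $F(S)$, in particular if $S=I$, then*

$$\sum_i\operatorname{dist}(x_n,C_i)^2+\sum_j\operatorname{dist}(Ax_n,Q_j)^2=o(\omega_n^3/n^2).$$

*Proof* For $n\ge2$, each auxiliary component of $\mathbf x_n$ lies in the corresponding set. The left-hand side is therefore at most $\|E\mathbf x_n\|^2=2\Phi(\mathbf x_n)$. Apply Theorems 4.3 and 4.5. □

### 5.2 The method (1.3) under a square-root condition

We shall use the regularity condition

$$\sup_n|\alpha_{n+1}^{-1/2}-\alpha_n^{-1/2}|\le\Lambda<\infty. \tag{5.1}$$

It holds, for example, for $\alpha_n=(n+1)^{-a}$ with $0<a\le1$.

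**Theorem 5.2** *Let the assumptions of Sect. 3 hold. Let $\{x_n\}$ be generated by* (1.3), *with any $\theta_n$ satisfying* (1.2) *and with $\theta\le1$. Suppose that* (1.4) *and* (5.1) *hold and that $\epsilon_n^2/\alpha_n\to0$. Then $x_n\to p=P_\Omega f(p)$.*

*Proof* Put $\tilde w_n=w_n+\gamma_nA^*(T-I)Aw_n$ and

$$r_n=\|(T-I)Aw_n\|+\|\tilde w_n-w_n\|+\|u_n-\tilde w_n\|+\|u_n-Su_n\|.$$

Since $T$ is nonexpansive and $TAp=Ap$,

$$2\langle Aw_n-Ap,(T-I)Aw_n\rangle\le-\|(T-I)Aw_n\|^2.$$

This shows that $\gamma_n$ is well defined and that

$$\|\tilde w_n-p\|^2\le\|w_n-p\|^2-(1-\tau_n)\gamma_n\|(T-I)Aw_n\|^2.$$

Furthermore, $\|\tilde w_n-w_n\|^2=\tau_n\gamma_n\|(T-I)Aw_n\|^2$, and $\gamma_n\ge\tau_n/\|A\|^2$ whenever $(T-I)Aw_n\ne0$.

Write $x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)\bar u_n$. The point $\bar u_n$ is a convex combination of $w_n$, $u_n$ and $Vu_n$, in which the weight of $Vu_n$ is bounded away from zero. Lemmas 2.1(iv) and 2.2 therefore give, for some $\nu_1>0$,

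$$\|\bar u_n-p\|^2\le\|w_n-p\|^2-\nu_1r_n^2,\qquad\|\bar u_n-w_n\|\le r_n.$$

Put $d_n=\|x_n-p\|$. Since $\|w_n-x_n\|\le\epsilon_n$, inequality (4.2) holds. Expanding $x_{n+1}-p=\bar u_n-p+\alpha_n(f(w_n)-\bar u_n)$, we find

$$\begin{aligned}d_{n+1}^2\le{}&\|w_n-p\|^2-\nu_1r_n^2+2\alpha_n\langle f(x_n)-x_n,x_n-p\rangle\\&+C\alpha_n\big[(r_n+\epsilon_n)(1+d_n)+(r_n+\epsilon_n)^2+\alpha_n(1+d_n^2)\big].\end{aligned}$$

Young's inequality now gives (4.1), with $\nu=\nu_1/2$, $\chi=1-\rho$ and $e=p-f(p)$.

Suppose that $x_{n_j}\rightharpoonup x$ and $r_{n_j}\to0$. Then $w_{n_j}$, $\tilde w_{n_j}$ and $u_{n_j}$ converge weakly to $x$. Demiclosedness of $I-T$, $I-U$ and $I-S$ gives $Ax\in F(T)$ and $x\in F(U)\cap F(S)$. By Lemma 2.1(ii) and (iii), $x\in\Omega$. Hence (c) holds, and Lemma 4.1 applies with $\sigma_n=\alpha_n$ and $b_n=0$. □

For $\alpha_n=1/(n+1)$, the theorem permits inertial displacements of size $o(n^{-1/2})$, whereas (1.5) permits only $o(n^{-1})$.

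## 6 Examples

We now examine the dependence of (1.3) on its parameters by means of exact examples. In each of them, $H_1=H_2$ and $A=S=I$, and all $h_i,B_i,g_j,D_j$ vanish unless stated otherwise. We write $v_n=x_n-x_{n-1}$ and $s_n=\theta_nv_n$.

**Example 6.1** (The usual conditions exclude acceleration) *Assume* (1.4) *and* (1.5), *with any $\theta>0$ and any $\theta_n$ satisfying* (1.2). *For every $\delta>0$, there is a smooth convex function $F$ on $\mathbb R$, with $\min F=0$, for which $F(x_n)$ is not $O(n^{-1-\delta})$.*

Choose $q\ge2$ with $(1+\delta)(1-1/q)>1$. Define $F$ by $F(0)=0$ and

$$F'(x)=\operatorname{sign}(x)\min\{|x|^{q-1},1\}.$$

Take $h_1=F'$ and $f\equiv1$. Then (1.3) becomes

$$x_{n+1}-x_n=\alpha_n(1-w_n)+s_n-\lambda_nF'(w_n),\qquad0\le\lambda_n\le\lambda.$$

If $F(x_n)=O(n^{-1-\delta})$, then $x_n\to0$ and $\sum|F'(x_n)|<\infty$. Since $|s_n|=o(\alpha_n)$ and $F'$ is Lipschitz,

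$$x_{n+1}-x_n\ge(1-o(1))\alpha_n-\lambda|F'(x_n)|.$$

This forces $x_n\to+\infty$, a contradiction.

**Example 6.2** (Sharpness for $\theta=1$) *Assume* (1.4), (5.1), $\theta=1$, $\theta_n=\hat\theta_n$ *and* $\liminf\epsilon_n^2/\alpha_n>0$. *Take $H_1=\mathbb C$ and $f(x)=i\rho x$, with $0<\rho<1$. Then $p=0$, and $x_n\not\to0$ for some initial pair.*

Here $x_{n+1}=c_nw_n$, where $c_n=1-\alpha_n+i\rho\alpha_n$. Put

$$P_n=\overline{x_n}\,v_n,\qquad Q_n=\operatorname{Re}P_n+\frac2\rho\operatorname{Im}P_n.$$

Since $v_{n+1}=(c_n-1)w_n+s_n$, we have

$$P_{n+1}=\overline{c_n}\big[(c_n-1)|w_n|^2+\overline{w_n}s_n\big],\qquad\overline{w_n}s_n=\theta_nP_n+|s_n|^2.$$

Replacing $\overline{c_n}$ by $1$ causes an error of at most $C\sqrt{\alpha_n}\,(|s_n|^2+\alpha_n|w_n|^2)$. Hence there is $n_0$, independent of the initial pair, such that

$$Q_{n+1}\ge\theta_nQ_n+\tfrac12\big(|s_n|^2+\alpha_n|w_n|^2\big)\qquad(n\ge n_0). \tag{6.1}$$

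Near the origin, the first $n_0$ steps are invertible linear maps of the pair $(x_{n-1},x_n)$. We may therefore choose the initial pair so that $Q_{n_0}>0$. Then $Q_n>0$ for all $n\ge n_0$.

Suppose that $x_n\to0$. Then $v_{j+1}=s_j+o(\alpha_j)$. Choose $c_0>0$ with $\epsilon_j\ge c_0\sqrt{\alpha_j}$ for large $j$. We claim that $\theta_n=1$ for all large $n$.

Otherwise, take a large $n$ with $|s_n|=\epsilon_n$, and put $J=\lfloor\alpha_n^{-1/2}/(4\Lambda)\rfloor$. By (5.1), for $n\le j\le n+J$ we have $\alpha_j\le2\alpha_n$ and $\epsilon_j\ge\frac45c_0\sqrt{\alpha_n}$. Since

$$|s_{j+1}|\ge\min\{|s_j|-o(\alpha_n),\epsilon_{j+1}\},$$

it follows that $|s_j|\ge\frac12c_0\sqrt{\alpha_n}$ throughout this interval. The direction of $s_j$ then changes by $o(\sqrt{\alpha_n})$ per step, and by $o(1)$ in total. Consequently,

$$|x_{n+J}-x_n|\ge(1-o(1))\frac{c_0}{8\Lambda},$$

which contradicts $x_n\to0$ and proves the claim.

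By (6.1), the positive sequence $Q_n$ is now eventually nondecreasing. This is impossible, because $x_n\to0$ implies $Q_n\to0$.

**Example 6.3** (Sharpness for $\theta>1$) *Assume* (1.4), (5.1), $\theta>1$, $\theta_n=\hat\theta_n$ *and* $\liminf\epsilon_n/\alpha_n>0$. *Take $H_1=\mathbb R$ and $f\equiv0$. Then $p=0$, and $x_n\to0$ only if $x_0=x_1=0$.*

Here $v_{n+1}=s_n-\alpha_nw_n$, and $\alpha_{n+1}/\alpha_n\to1$ by (5.1). Suppose that $x_n\to0$, and choose $c_0>0$ with $\epsilon_n\ge c_0\alpha_n$ for large $n$.

If $|s_n|\ge c_0\alpha_n$ for a large $n$, then $v_{n+1}=(1+o(1))s_n$. Since $\theta>1$, the number $s_{n+1}$ has the same sign and satisfies $|s_{n+1}|\ge c_0\alpha_{n+1}$. By induction and $\sum\alpha_n=\infty$, the sequence diverges. Hence $|s_n|<\epsilon_n$, and so $\theta_n=\theta$, for all large $n$.

Put $X_n=x_n-\theta v_n/(\theta-1)$. For large $n$,

$$X_{n+1}=X_n+\frac{\alpha_nw_n}{\theta-1},\qquad v_{n+1}=\theta v_n-\alpha_nw_n,\qquad w_n=X_n+\frac{\theta^2v_n}{\theta-1}.$$

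Squaring and using Young's inequality, we obtain

$$X_{n+1}^2+v_{n+1}^2\ge X_n^2+\big(\theta^2-O(\alpha_n)\big)v_n^2\ge X_n^2+v_n^2.$$

This sequence tends to zero, so it vanishes eventually. Finally, $x_{n+1}=x_n=0$ implies $w_n=0$, and hence $x_{n-1}=0$. Going backwards gives $x_0=x_1=0$.

## 7 Conclusion

The value $\theta=1$ is a threshold for the safeguard (1.2). Under (1.4) and (5.1), the method (1.3) tolerates inertial displacements $o(\sqrt{\alpha_n})$ for $\theta\le1$, but not displacements of order $\alpha_n$ for $\theta>1$. At $\theta=1$, coupling the viscosity weight to the friction yields Algorithm 3.1. It converges strongly on the whole class (1.1) and, under (P), comes within an arbitrarily slowly growing factor of the rate $n^{-2}$.

The accelerated rate is proved for Algorithm 3.1, which works in a product space with a backtracking step, and not for the compositions and the step size in (1.3). We have not removed the factor $\omega_n^3$, and we do not claim that Theorem 5.2 is sharp for $\theta<1$.

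## References

1. Alakoya, T.O., Uzor, V.A., Mewomo, O.T., Yao, J.-C.: On a system of monotone variational inclusion problems with fixed-point constraint. J. Inequal. Appl. (2022)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
3. Attouch, H., Boţ, R.I., Csetnek, E.R.: Fast optimization via inertial dynamics with closed-loop damping. J. Eur. Math. Soc. **25** (2023)
4. Attouch, H., Chbani, Z., Riahi, H.: Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. **457**, 1065–1094 (2018)
5. Attouch, H., László, S.C.: Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. Math. Methods Oper. Res. **99** (2024)
6. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
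7. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
8. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
9. Chang, S.-S., Wang, L., Qin, L.J.: Split equality fixed point problem for quasi-pseudo-contractive mappings with applications. Fixed Point Theory Appl. **2015**, 208 (2015)
10. Chang, S.-S., Yao, J.-C., Wang, L., Liu, M., Zhao, L.: On the inertial forward-backward splitting technique for solving a system of inclusion problems in Hilbert spaces. Optimization **70**, 2511–2525 (2021)
11. Ishikawa, S.: Fixed points by a new iteration method. Proc. Am. Math. Soc. **44**, 147–150 (1974)
12. Liang, J., Fadili, J., Peyré, G.: Activity identification and local linear convergence of forward–backward-type methods. SIAM J. Optim. **27**, 408–437 (2017)
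13. Maddison, C.J., Paulin, D., Teh, Y.W., O'Donoghue, B., Doucet, A.: Hamiltonian descent methods. arXiv:1809.05042 (2018)
14. Maingé, P.-E.: Inertial iterative process for fixed points of certain quasi-nonexpansive mappings. Set-Valued Anal. **15**, 67–79 (2007)
15. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
16. Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
19. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
20. Shehu, Y.: Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
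21. Yao, Y., Shehu, Y., Li, X.-H., Dong, Q.-L.: A method with inertial extrapolation step for split monotone inclusion problems. Optimization **70**, 741–761 (2021)
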